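# A SHORT PROOF OF THE CONVERGENCE CONDITION OF ORTHOMIN(k) METHODS FOR WEIGHTED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Oyanagi gave a necessary and sufficient condition on the mapping matrix for the residuals of Orthomin(k), applied to a real weighted least squares problem, to converge to the optimal residual for all right-hand sides and initial guesses. We give a short self-contained proof, valid in exact arithmetic for every $k\ge 0$, every symmetric positive definite weight and every nonzero coefficient matrix. Sufficiency, together with their rate of convergence, comes from a comparison with one Richardson step. Both parts of the condition are shown to be necessary at once, because an affine function without a zero is a nonzero constant.

*Key words and phrases:* Orthomin method, weighted least squares, mapping matrix, Richardson iteration.

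## 1. Introduction

Let $A\neq 0$ be a real $m\times n$ matrix of any rank, and let $W$ be a symmetric positive definite matrix of order $m$. Put $(u,v)_W=u^TWv$ and $\|u\|_W^2=(u,u)_W$. Orthogonality in $R^m$ always refers to this inner product. For $b\in R^m$ we consider the problem

$$\min_{x\in R^n}\|b-Ax\|_W. \tag{1.1}$$

Let $V$ be the range of $A$ and $P$ the orthogonal projector onto $V$. The solutions of (1.1) are the vectors whose residual is $\bar r=(I-P)b$, and every residual lies in $\bar r+V$.

Zhang and Oyanagi (1990) applied the Orthomin(k) method of Vinsome (1976) to (1.1) by means of a real $n\times m$ mapping matrix $B$. Their main result (Theorem 2.2 there) is that the residuals converge to $\bar r$ for all data if and only if $AB$ vanishes on $V^\perp$ and is definite on $V$. Their proof quotes five orthogonality relations from Eisenstat *et al.* (1983) and an error bound from Oyanagi and Zhang (1987), and adds three lemmas and two counterexamples. For square singular systems, related criteria were obtained for Orthomin(k) by Zhang *et al.* (2000). Hayami and Sugihara (2011) treated restarted methods by decomposing the algorithms into components in the range and in its orthogonal complement. In this paper we prove the theorem of 1990 and its error bound without using any of these results.

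Fix $k\ge0$ and let $J_i=\{j\ge 0: i-k\le j<i\}$. The algorithm, called CR-WLS(k), is the following.

$$
\begin{aligned}
&r_0=b-Ax_0\\
&\text{for } i=0,1,2,\dots\\
&\qquad p_i=Br_i-\sum_{j\in J_i}\frac{(ABr_i,Ap_j)_W}{(Ap_j,Ap_j)_W}\,p_j,\\
&\qquad \text{halt if } Ap_i=0,\\
&\qquad \alpha_i=(r_i,Ap_i)_W/(Ap_i,Ap_i)_W,\\
&\qquad x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i .
\end{aligned}\tag{1.2}
$$

(In the original display, the coefficients defining $p_{i+1}$ are misprinted with $r_i$ for $r_{i+1}$. The form above has the orthogonality prescribed in the accompanying text.)

If the algorithm halts at step $i$, we put $\alpha_i=0$ and keep $x_i$ and $r_i$ fixed thereafter. We say that the algorithm *converges* if $r_i\to\bar r$. Thus a breakdown at a non-solution counts as a failure. When $\operatorname{rank}A=n$, convergence is equivalent to convergence of $x_i$ to the unique solution of (1.1).

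The sufficiency proof needs only one property of (1.2): each step is at least as good as any Richardson step. This is a known consequence of the local minimization property of Orthomin(k) (Eisenstat *et al.* (1983)), and Drăgănescu and Spinu (2011) use it in the same way for normal matrices. We include the proof.

**THEOREM 1.1.** *For any $B$, at every step $i$ reached by* (1.2), *including a halting step,*

$$\|r_{i+1}\|_W\le\|r_i-tABr_i\|_W\qquad\text{for all real } t. \tag{1.3}$$

PROOF. We show by induction that $r_{i+1}$ and the vectors $Ap_j$, $j\in J_i\cup\{i\}$, are pairwise orthogonal. By the previous step (vacuously if $i=0$), $r_i$ and the $Ap_j$, $j\in J_i$, are pairwise orthogonal. The formula for $p_i$ is therefore a Gram–Schmidt step, and makes $Ap_i$ orthogonal to these $Ap_j$. Hence $r_{i+1}=r_i-\alpha_iAp_i$ is orthogonal to them too, and it is orthogonal to $Ap_i$ by the choice of $\alpha_i$. This completes the induction.

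Now $r_i-tABr_i=r_{i+1}+(\alpha_iAp_i-tABr_i)$, and the vector in parentheses is a combination of the $Ap_j$, $j\in J_i\cup\{i\}$. Pythagoras' theorem gives (1.3). □

Section 2 proves the error bound (Theorem 2.1) and the convergence criterion (Theorem 2.2). Section 3, which is not needed for these proofs, discusses the mapping matrix and the iterates $x_i$. Section 4 concludes the paper.

## 2. Proof of the necessary and sufficient condition

Let the columns of $U$ be a $W$-orthonormal basis of $V$. Since $AB$ maps into $V$, we have $ABU=US$ with $S=U^TWABU$. Write $S=M+R$, where $M$ is symmetric and $R$ is skew-symmetric. With $\|\cdot\|$ denoting the Euclidean norm and its operator norm,

$$\|Uy\|_W=\|y\|,\qquad (Uy,ABUy)_W=y^TMy .$$

These are the matrices $M$ and $R$ of Zhang and Oyanagi (1990), whose $Q$ is $W^{1/2}U$. We begin with their error bound.

**THEOREM 2.1.** *Suppose that*

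(a) $AB(I-P)=0$, *and*

(b) $M$ *is positive or negative definite.*

*Let $\lambda$ and $\Lambda$ be the least and greatest absolute values of the eigenvalues of $M$, and let $\rho$ be the spectral radius of $R$. Then, for all $k$, $b$, $x_0$ and $i$,*

$$\|r_{i+1}-\bar r\|_W^2\le\Bigl(1-\frac{\lambda^2}{\lambda\Lambda+\rho^2}\Bigr)\|r_i-\bar r\|_W^2 , \tag{2.1}$$

*and the algorithm can halt only at a solution of* (1.1).

PROOF. Write $r_i=\bar r+Uy_i$. By (a), $r_i-tABr_i=\bar r+U(I-tS)y_i$. Squaring (1.3) and subtracting $\|\bar r\|_W^2$, we get, at every step reached,

$$\|y_{i+1}\|\le\|(I-tS)y_i\|\qquad\text{for all real }t. \tag{2.2}$$

As $t$ may have either sign, we may replace $S$ by $-S$ here, and so assume that $M$ is positive definite.

Put $h=\rho^2/\lambda$ and $\kappa=\Lambda+h$, so that $\kappa I-S=(\Lambda I-M)+(hI-R)$. The first term has norm $\Lambda-\lambda$. The second has squared norm $h^2+\rho^2=h(h+\lambda)$, because $y^TRy=0$ and $\|R\|=\rho$. By the triangle and Cauchy–Schwarz inequalities,

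$$\|\kappa I-S\|\le(\Lambda-\lambda)+\sqrt{h(h+\lambda)}\le\sqrt{(\Lambda-\lambda+h)(\Lambda+h)}=\sqrt{(\kappa-\lambda)\kappa}. \tag{2.3}$$

Taking $t=1/\kappa$ in (2.2) gives $\|y_{i+1}\|^2\le(1-\lambda/\kappa)\|y_i\|^2$, which is (2.1). At a halting step $y_{i+1}=y_i$. This forces $y_i=0$, and (2.1) is trivial from then on. □

Splitting the iteration matrix into shifted symmetric and skew-symmetric parts is a classical device for Richardson's method (Samarskii and Nikolaev (1989)). The point of (2.3) is that the shift $h=\rho^2/\lambda$ gives exactly the constant in (2.1), which goes back to Eisenstat *et al.* (1983).

We turn to necessity. As in the counterexamples of Zhang and Oyanagi (1990), we use a residual with $(r,ABr)_W=0$, and we look for it on a line as in their Example 2.2. However, no counterexample has to be constructed and no cases have to be distinguished.

**LEMMA 2.1.** *If, for some $k$, the algorithm converges from $x_0=0$ for every right-hand side, then* (a) *and* (b) *hold.*

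PROOF. Suppose that $(r,ABr)_W=0$, and run the algorithm with $b=r$ and $x_0=0$. By induction, each $Ap_i$ is a multiple of $ABr$, each $\alpha_i$ is zero, and $r_i=r$. Convergence then forces $r=\bar r\in V^\perp$.

Consequently $(r,ABr)_W\neq0$ for $r=v+sz$, whenever $0\ne v\in V$, $z\in V^\perp$ and $s$ is real. Since $ABr\in V$, this reads

$$(v,ABv)_W+s\,(v,ABz)_W\neq0\qquad\text{for all real }s. \tag{2.4}$$

An affine function without a zero is a nonzero constant. Hence

$$(v,ABz)_W=0\qquad\text{and}\qquad(v,ABv)_W\ne0 .$$

By the first relation, the vector $ABz\in V$ is orthogonal to $V$ and so vanishes. This is (a). By the second, $y^TMy\neq0$ for all $y\ne0$. This is (b), since a quadratic form with opposite signs at two vectors vanishes on the segment joining them, and that segment misses the origin. □

We have now reached the main result.

**THEOREM 2.2** (Zhang and Oyanagi (1990)). *For each $k\ge0$, the residuals of* CR-WLS(k) *converge to $\bar r$ for all $b$ and $x_0$ if and only if* (a) *and* (b) *hold.*

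PROOF. The factor in (2.1) is less than one, which gives sufficiency. Necessity is Lemma 2.1. □

## 3. Discussion about the mapping matrix and the iterates

When $A$ is rank deficient, (a) and (b) do not control the component of $x_i$ in the null space of $A$. The following example shows why Theorem 2.2 must be understood in terms of residuals.

*Example* 3.1. Take $W=I$, $A=\operatorname{diag}(1,1,0)$, $B=\operatorname{diag}(1,2,1)$, $b=(1,1,1)^T$, $x_0=0$ and $k=0$. Then (a) and (b) hold. If $r_i=(\xi,\eta,1)^T$ with $\xi\eta\neq0$, then

$$\alpha_i=\frac{\xi^2+2\eta^2}{\xi^2+4\eta^2}\in\Bigl(\frac12,1\Bigr),\qquad r_{i+1}=\bigl((1-\alpha_i)\xi,\,(1-2\alpha_i)\eta,\,1\bigr)^T ,$$

so $r_{i+1}$ has the same form. The third component of every $p_i$ is $1$. Hence that of $x_i$ is at least $i/2$, although $r_i\to\bar r$.

This drift does not occur for the natural class of mapping matrices.

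**THEOREM 3.1.** *Let $B=DA^TW$, where $D$ is a real $n\times n$ matrix and $D+D^T$ is positive or negative definite. Then* (a) *and* (b) *hold, and $x_i$ converges to a solution of* (1.1) *for all $k$, $b$ and $x_0$. If $\operatorname{rank}A=n$, every $B$ satisfying* (a) *and* (b) *has this form.*

PROOF. The null space of $A^TW$ is $V^\perp$. Hence $B(I-P)=0$, which gives (a). For $0\neq v\in V$, the vector $w=A^TWv$ is nonzero and $(v,ABv)_W=w^TDw$, which gives (b). All $p_i$, and hence all $x_i-x_0$, lie in the range of $B$. This range equals $B(V)$, on which $A$ is injective by (b). Since $A(x_i-x_0)=r_0-r_i$ converges, so does $x_i$, and the limit has residual $\bar r$.

Conversely, let $\operatorname{rank}A=n$. Then (a) gives $B=BP=DA^TW$ with $D=BA(A^TWA)^{-1}$. As $v$ runs through $V$, the vector $w=A^TWv$ runs through $R^n$. So (b) makes $D+D^T$ definite. □

The factor $W$ is absent from the choice $B=DA^T$ suggested by Zhang and Oyanagi (1990), but it cannot be omitted in general. For $A=(1,0)^T$, $B=A^T$ and $W=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, the vector $z=(1,-2)^T$ lies in $V^\perp$ while $ABz\ne0$.

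## 4. Conclusion

The convergence criterion of CR-WLS(k), with its rate, follows from the three formulas (1.3), (2.3) and (2.4). The ingredients are classical, and the contribution is the shorter route through them.

The argument of Eisenstat *et al.* (1983) evaluates the decrease of the residual, bounds the length of $Ap_i$, and estimates the symmetric part of an inverse matrix. None of these steps is needed here. A single orthogonality statement replaces the five relations, and the absence of breakdown is read off from the error bound. The skew-symmetry lemma and both counterexamples of Zhang and Oyanagi (1990) are replaced by one affine function, whose slope gives (a) and whose constant term gives (b).
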